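# Generic Rigidity of the Triple Changes Model with Three or More Outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The triple changes estimator of Akbari and Kiyavash corrects changes-in-changes (CiC) by assuming that two states share a nonlinear drift. With a scalar outcome, this allows the trends of the two states to differ arbitrarily. We show that its optimal transport extension to $p\ge3$ outcomes generically does not. Suppose that the trends are bi-Lipschitz Brenier maps between common convex supports, the initial one smooth or polyhedral, and that the trends of the untreated state are smooth and generic. Then equal drifts force the two states to have identical trends, so triple changes reduces to CiC across states. More generally, the root-mean-square error of the predicted counterfactual is at least a constant times a power of the discrepancy between the states. When this discrepancy is measured on interior compact sets, modulo location and scale, the optimal power is exactly $3/2$ for $p\ge5$. The same holds for $p=3,4$ on connected regions that avoid a closed null set. For trends with $m$ bounded derivatives, the optimal power is $1+1/(2m)$.

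## 1 Introduction

Difference-in-differences imputes a missing trend from a comparison group. The triple difference design uses a second comparison to remove the bias of the first (Olden and Møen, 2022). Its appeal is that this bias need not be small.

The CiC model of Athey and Imbens (2006) replaces additive trends by increasing maps between outcome distributions. Torous et al. (2021) extended it to vector outcomes using Brenier maps, which are gradients of convex functions (Brenier, 1991). Akbari and Kiyavash (2024) introduced the corresponding triple design, for both scalar and vector outcomes.

Let $T_{sd}$ be the map that carries untreated outcomes from the first period to the second in state $s\in\{0,1\}$ and eligibility group $d\in\{0,1\}$. Only the cell $(1,1)$ receives treatment. The identifying assumption is *equal drifts*:
$$T_{11}\circ T_{10}^{-1}=T_{01}\circ T_{00}^{-1}=:T^*.\tag{1}$$
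It leads to the prediction
$$\widehat T=T^*\circ T_{10}\tag{2}$$
for the missing trend $T_{11}$. Applying CiC across states would predict $T_{01}$ instead. The two predictions differ exactly when $T_{10}\ne T_{00}$.

For a scalar outcome, $\widehat T$ is increasing whatever $T_{10}$ is, so it is always an admissible trend. For a vector outcome, (1) requires a composition of three Brenier maps to be a Brenier map. We ask how much room this leaves for the correction.

It is well known that Brenier maps are not closed under composition. Aldroubi et al. (2021) show that a map compatible with *all* distributions must be a shift and scaling. Khurana et al. (2022) describe larger compatible families when the Hessians have a constant eigenbasis. In the other direction, long compositions generate every diffeomorphism of a compact manifold that is isotopic to the identity (Abdelgalil and Georgiou, 2026). These results do not say how many trends are compatible with one given drift.

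That question has a counterpart in the theory of conservation laws. Under (1), the potentials of $T_{00}^{-1}$ and $T_{10}^{-1}$ are two convex entropies of the system $\partial_ty+\partial_zT^*(y)=0$. This is the symmetrization of Godunov (1961) and Friedrichs and Lax (1971), applied to the drift. With three or more equations, the entropy conditions are overdetermined. Jenssen and Kogan (2012), the closest work to ours, record the expectation that a typical system has few entropies and analyze the exact solutions for a prescribed eigenframe. We use their frame equations. Our systems have one entropy by construction, and we bound from below the error of any approximate second one.

Our contributions are the following. They assume the support and regularity conditions of Section 1.1.

- For $p\ge3$ and a generic untreated state, we show that (1) implies $T_{10}=T_{00}$ and $T_{11}=T_{01}$. The error of $\widehat T$ is bounded below by a power of the distance between the two states' trends (Theorem 2.1).
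- We prove the lower bound with exponent $1+1/(2m)$ for trends with $m$ bounded derivatives, in the interior and modulo location and scale. For $p\ge5$ it holds on every interior compact set. For $p=3,4$ it holds on connected regions avoiding a closed null set (Theorem 3.1).
- We construct examples showing that no smaller exponent is possible, for any smooth untreated state (Theorem 3.2).

Section 1.1 sets up the model. Section 2 gives the global lower bound, and Section 3 determines the exponent. All proofs are in the appendices.

### 1.1 Causal model

Outcomes take values in $\mathbb R^p$. In the model of Akbari and Kiyavash, the four cells have common supports, and co-cyclic monotonicity of the production functions makes each $T_{sd}$ a Brenier map. We keep these features and add convexity of the supports and regularity of the maps.

**A1 (Supports).** The first- and second-period supports $\mathbb Y_0$ and $\mathbb Y_1$ are compact convex sets with nonempty interior. The set $\mathbb Y_0$ is a polytope or has $C^\infty$ boundary. Its interior is denoted by $\Omega$.

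**A2 (Regular trends).** Each $T_{sd}$ is a homeomorphism of $\mathbb Y_0$ onto $\mathbb Y_1$ and is the gradient of a convex function. In the untreated state, $T_{0d}=\nabla\varphi_d$, where $\varphi_d$ is $C^\infty$ near $\mathbb Y_0$ and $A_d=\nabla^2\varphi_d$ is positive definite on $\mathbb Y_0$. In the treated state, $T_{1d}$ and $T_{1d}^{-1}$ have $W^{m,\infty}$ norm at most $\kappa$, for an integer $m\ge1$.

For $m=1$, the last condition says that the treated state's trends are bi-Lipschitz. Any four such maps arise from production functions: take the latent variable to be the first-period outcome.

We do not assume (1). We measure its failure, and the discrepancy between the states, by
$$\mathcal E=\|T_{11}-\widehat T\|_{L^2(\mathbb Y_0)},\qquad \mathcal D=\max_d\|T_{1d}-T_{0d}\|_\infty .$$
The $L^2$ norm is taken under the uniform law. Thus $\mathcal E$ is the root-mean-square error of the imputed counterfactual outcomes.

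**Remark 1.1.** If the treated group has baseline density $w$ relative to the uniform law, the bias of the average treatment effect on the treated is $\int(T_{11}-\widehat T)w$. The supremum of its norm over densities with $\|w\|_{L^2}\le2$ is comparable to $\mathcal E$. The upper bound is Cauchy–Schwarz. For the lower bound, let $F$ be a coordinate of $\pm(T_{11}-\widehat T)$ with $F^+\neq0$, put $h=F^+/\|F^+\|_{L^2}$, and test with $w=1$ and $w=h+1-\int h$. Our results therefore concern this worst-case bias. The bias for one particular $w$ can vanish by cancellation.

**Remark 1.2.** Section 4 of Akbari and Kiyavash (2024) describes $T^*$ as itself a Brenier map. The composite in (1) has Jacobian $A_1A_0^{-1}$, so it is a gradient only if $A_0$ and $A_1$ commute. We use the composite, which is what the assumption implies. It is also the only map $R$ for which $R\circ T_{10}$ is correct when the two states have the same trends.

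## 2 Rigidity of Equal Drifts

Some untreated states must be excluded. If there is no drift, (1) holds for every $T_{10}=T_{11}$. If both supports are cubes and all maps act coordinatewise, the model is a product of scalar models. We show that such cases are exceptional.

By A1, we can fix $\rho\in C^\infty(\mathbb R^p)$ that vanishes on $\partial\Omega$ and satisfies $\rho\ge c\operatorname{dist}(\cdot,\partial\Omega)^{k_0}$ on $\Omega$, for some $c>0$ and $k_0\ge1$. Take a defining function, or the product of the affine functions defining the facets. Given any untreated state satisfying A2, consider
$$\varphi_d^\theta=\varphi_d+\rho^2\theta_d,\qquad d=0,1,\tag{3}$$
where $\theta=(\theta_0,\theta_1)$ is a pair of polynomials of degree at most five.

For $\theta$ in a small ball, these potentials are strongly convex and their gradients are unchanged on $\partial\Omega$. They therefore still map $\mathbb Y_0$ onto $\mathbb Y_1$ and satisfy A2. We say that a property holds for a **generic** untreated state if, for every starting pair $(\varphi_0,\varphi_1)$, it holds for Lebesgue-almost every $\theta$ in this ball. This is a form of prevalence (Hunt et al., 1992). In particular, such states are dense in $C^\infty$.

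**Theorem 2.1.** *Let $p\ge3$ and assume A1. There is a finite $\gamma$, depending only on $p$ and $\mathbb Y_0$, such that the following holds for a generic untreated state. For every $\kappa$ there is $c>0$ such that every treated state satisfying A2 with $m=1$ obeys*
$$\mathcal E\ge c\,\mathcal D^{\gamma}.$$
*In particular, equal drifts hold if and only if $T_{10}=T_{00}$ and $T_{11}=T_{01}$.*

Only the untreated state is required to be generic. The treated state may be chosen adversarially. The constant $c$ depends on the untreated state and can be small near the exceptional cases.

**Remark 2.2.** The correction that triple changes makes to CiC is
$$\widehat T-T_{01}=T^*\circ T_{10}-T^*\circ T_{00}.$$
Its size is comparable to $\|T_{10}-T_{00}\|_\infty$, which is identified from untreated cells. Under the conditions of Theorem 2.1, a nonzero correction is therefore evidence against the model. It gives a lower bound on $\mathcal E$ that holds for every missing trend allowed by A2.

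**Remark 2.3.** The theorem is false for $p=1$. For $p=2$, the equation underlying our proof is a single hyperbolic equation wherever $A_0^{-1}A_1$ has distinct eigenvalues. It has infinitely many independent local solutions (Lax, 1971), so the local rigidity that we use fails. We do not determine whether the support conditions restore it globally.

## 3 The Optimal Exponent

Define the cross-state maps
$$G_d=T_{1d}^{-1}\circ T_{0d}:\mathbb Y_0\to\mathbb Y_0 .$$
Equal drifts is equivalent to $G_0=G_1$, and identical trends to $G_0=G_1=\mathrm{Id}$. Taking $G_0=G_1$ to be a shift and positive scaling preserves convexity of the potentials. Only the common supports rule this choice out. The natural interior measure of discrepancy on a compact set $K\subset\Omega$ is therefore
$$\mathcal D_K=\max_d\ \min_{\alpha\in\mathbb R,\ b\in\mathbb R^p}\|G_d(x)-\alpha x-b\|_{L^2(K)} .$$

### 3.1 Lower bound

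**Theorem 3.1.** *Let $p\ge3$ and assume A1. For a generic untreated state there is a relatively closed null set $\Sigma\subset\Omega$, empty when $p\ge5$, with the following property. Let $W\subset\Omega\setminus\Sigma$ be open and connected, let $K\subset W$ be compact, and fix $m$ and $\kappa$. There is $c>0$ such that every treated state satisfying A2 obeys*
$$\mathcal E\ge c\,\mathcal D_K^{\,1+1/(2m)}.\tag{4}$$
*If in addition $T_{1d}=T_{0d}$ outside $K$ for both $d$, then*
$$\mathcal E\ge c\max_d\|T_{1d}-T_{0d}\|_{L^2(\mathbb Y_0)}^{1+1/(2m)}.\tag{5}$$

For Lipschitz trends the exponent is $3/2$. It tends to one as $m$ grows, so for smooth trends the correction gains almost nothing in order of magnitude.

### 3.2 A matching example

**Theorem 3.2.** *Assume A1. Fix any untreated state satisfying A2, any $m\ge1$ and any closed ball $K\subset\Omega$. There are $\kappa,c,C>0$ and, for all large $k$, treated states satisfying A2 such that $T_{1d}=T_{0d}$ outside $K$,*
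$$\mathcal D_K\ge ck^{-m},\qquad \mathcal D\le Ck^{-m},\qquad \|T_{11}-\widehat T\|_\infty\le Ck^{-m-1/2}.$$
*Hence the exponent in (4) and (5) cannot be lowered, and $\gamma\ge3/2$ in Theorem 2.1.*

The example adds oscillations of frequency $k$ along eigendirections of the drift. The eigendirections vary with position, so each oscillation is confined to a ball of radius $k^{-1/2}$. This accounts for the extra factor $k^{-1/2}$.

## 4 Concluding Remarks

With three or more outcomes and regular Brenier trends on common convex supports, the equal-drift assumption generically permits no difference between the states' trends. A multivariate triple design that permits such differences must rely on special structure, such as coordinatewise trends, or change one of these assumptions.

We have not determined the best exponent up to the boundary, or near $\Sigma$ when $p=3,4$. The global problem for $p=2$ also remains open.

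# Appendices

Appendix A reduces the problem to a linear system and establishes its generic properties. Appendix B proves the three theorems.

Constants may depend on the untreated state, on $m$ and $\kappa$, and on fixed sets and cutoffs. They never depend on the treated state. We write $a\asymp b$ for comparability up to such constants.

## A Preliminary Lemmas

For a vector field $G$ with Jacobian $G'$, put
$$\operatorname{curl}G=G'-G'^{\top},\qquad G^\circ=G'-\alpha I,\qquad \alpha=\operatorname{tr}G'/p .$$
Equality of mixed partial derivatives gives, for any $i\ne k$ and without summation,
$$\partial_k\alpha=\partial_iG^\circ_{ik}-\partial_kG^\circ_{ii}.\tag{6}$$
Define
$$\mathcal PG=\big(\operatorname{curl}(A_0G),\ \operatorname{curl}(A_1G)\big).$$
Since $A_d$ is a Hessian, $\operatorname{curl}(A_dG)=A_dG'-G'^\top A_d$. Let $J_x$ be the 5-jet of $(\varphi_0,\varphi_1)$ at $x$, that is, the list of their derivatives of order at most five.

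**Lemma A.1.** *Assume A1 and A2, and let $e=G_1-G_0$.*

1. *We have $\mathcal E\asymp\|e\|_{L^2}$ and $\|T_{11}-\widehat T\|_\infty\asymp\|e\|_\infty$. Pointwise, $|T_{1d}-T_{0d}|\asymp|G_d-\mathrm{Id}|$.*
2. *We have $A_dG_d=\nabla f_d$ with $f_d$ bounded in $W^{m+1,\infty}$. Consequently,*
$$\mathcal PG_0=(0,-\operatorname{curl}(A_1e)),\qquad \mathcal PG_1=(\operatorname{curl}(A_0e),0).$$
3. *Almost everywhere, $\operatorname{tr}G_d'\ge0$.*

*Proof.* We have $\widehat T\circ G_0=T_{01}=T_{11}\circ G_1$. Hence
$$(T_{11}-\widehat T)\circ G_0=T_{11}\circ G_0-T_{11}\circ G_1,\qquad T_{0d}-T_{1d}=T_{1d}\circ G_d-T_{1d}.$$
All the maps are bi-Lipschitz, which gives part 1.

Write $T_{1d}^{-1}=\nabla u_d$, with $u_d$ convex and normalized to vanish at a fixed point. Then $f_d=u_d\circ\nabla\varphi_d$ has gradient $A_dG_d$. This gives part 2.

Finally, $G_d'=(\nabla^2u_d\circ\nabla\varphi_d)A_d$ is a product of two positive semidefinite matrices, so its trace is nonnegative. ∎

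The next lemma recovers $G^\circ$ from $\mathcal PG$. Equations (9) and (10) in its proof are the "$\lambda$-system" of Jenssen and Kogan (2012, equations 2.18–2.19).

**Lemma A.2.** *Let $p\ge3$. There are a nonzero polynomial $\Theta$ on the space of 5-jets, and linear maps $Q_\nu$ depending polynomially on the jet, such that*
$$\Theta(J_x)\,G^\circ=\sum_{|\nu|\le3}Q_\nu(J_x)\,\partial^\nu\mathcal PG\tag{7}$$
*for all smooth $\varphi_0,\varphi_1$ and all distributional vector fields $G$. The polynomials depend only on $p$.*

*Proof.* We first find a nonempty open set of jets $J_0$ for which, for smooth $G$,
$$\mathcal PG=O(|x|^4)\quad\Longrightarrow\quad G^\circ(0)=0.\tag{8}$$

*The frame equations.* Suppose that $A_0(0)$ is positive definite and that $A_0^{-1}A_1$ has distinct eigenvalues $\lambda_1,\dots,\lambda_p$ at $0$. Near $0$, choose smooth $A_0$-orthonormal eigenvector fields $r_i$. Write $r_jg$ for the derivative of $g$ along $r_j$, and define
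$$r_j(r_k)=\sum_i\Gamma^i_{jk}r_i,\qquad C_k=\varphi_1'''-\lambda_k\varphi_0'''.$$
Each $C_k$ is a symmetric trilinear form. Differentiating $(A_1-\lambda_kA_0)r_k=0$ along $r_j$ and pairing with $r_i$ gives
$$(\lambda_k-\lambda_i)\Gamma^i_{jk}=C_k(r_i,r_j,r_k),\qquad i\ne k.$$

Assume $\mathcal PG=O(|x|^4)$. To this order, $G'$ is self-adjoint for both $A_0$ and $A_1$. Therefore $G'r_k=g_kr_k+O(|x|^4)$ for smooth functions $g_k$. Differentiating,
$$G''(r_j,r_k)=(r_jg_k)\,r_k+\sum_i(g_k-g_i)\Gamma^i_{jk}r_i+O(|x|^3).$$
The left side is symmetric in $j$ and $k$. Put $s_{ik}=(g_k-g_i)/(\lambda_k-\lambda_i)$. Comparing components, for distinct $i,j,k$,
$$s_{ik}\,C_k(r_i,r_j,r_k)=s_{ij}\,C_j(r_i,r_j,r_k)+O(|x|^3),\tag{9}$$
$$r_jg_k=(g_j-g_k)\Gamma^k_{kj}+O(|x|^3).\tag{10}$$

*The case $p\ge4$.* For distinct $j,k\ge2$, let $a_{jk}=C_k(r_1,r_j,r_k)$ at $0$. The pair $(a_{jk},a_{kj})$ is an invertible linear function of the pair $\varphi_d'''(r_1,r_j,r_k)$, $d=0,1$. These numbers can thus be prescribed freely. Require that they are all nonzero and that
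$$a_{23}a_{34}a_{42}\ne a_{32}a_{43}a_{24}.$$
This is a nonempty open condition.

At $0$, equation (9) reads $s_{1k}a_{jk}=s_{1j}a_{kj}$. Multiplying the equations for $(j,k)=(2,3),(3,4),(4,2)$ gives $s_{12}s_{13}s_{14}=0$. Since all $a_{jk}$ are nonzero, every $s_{1k}$ vanishes. Hence $G'(0)=g_1(0)I$.

*The case $p=3$.* Put $c_j=C_j(r_1,r_2,r_3)$. Require that all $c_j(0)$ are nonzero and that $c_1(0)\ne c_2(0)$. Set $\sigma=s_{12}/c_3$. By (9), whenever $\{i,j,k\}=\{1,2,3\}$,
$$g_i-g_k=\sigma(\lambda_i-\lambda_k)c_j+O(|x|^3).$$
Differentiate along $r_j$ and use (10) on the left side. The result is
$$d\sigma=\sigma\omega+O(|x|^2),$$
where the one-form $\omega$ does not depend on $G$ and satisfies
$$\omega(r_j)=-\frac{(\varphi_1^{(4)}-\lambda_j\varphi_0^{(4)})(r_1,r_2,r_3,r_j)}{c_j}+\text{a function of the 3-jet of }(\varphi_0,\varphi_1).$$
Taking the exterior derivative gives $\sigma(0)\,d\omega(0)=0$.

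The quantity
$$d\omega(r_1,r_2)=r_1\omega(r_2)-r_2\omega(r_1)-\omega([r_1,r_2])$$
is affine in the fifth derivatives. The coefficient of $\varphi_1^{(5)}(r_1,r_1,r_2,r_2,r_3)$ is $1/c_1-1/c_2\ne0$. Thus $d\omega(0)\ne0$ on a nonempty open set of 5-jets. On this set $\sigma(0)=0$, so the $g_i(0)$ coincide. This proves (8).

*The polynomial identity.* The values $\partial^\nu\mathcal PG(0)$, $|\nu|\le3$, are obtained from the 4-jet of $G$ by a matrix $\mathsf M(J_0)$ whose entries are linear in $J_0$. Likewise, $G^\circ(0)$ is obtained by a constant matrix $\mathsf N$. Let $r$ be the maximal rank of $\mathsf M$, and let $\Theta$ be an $r\times r$ minor that is not identically zero.

By (8), appending $\mathsf N$ to $\mathsf M$ does not increase the rank on an open set of jets. All minors of size $r+1$ of the stacked matrix therefore vanish identically. Border $\Theta$ by a row of $\mathsf N$ and an arbitrary column, and expand along that column. The cofactors do not depend on the column, so $\Theta\mathsf N=Q\mathsf M$ for a polynomial matrix $Q$. This is (7). As an identity of differential operators with smooth coefficients, it extends to distributions. ∎

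For the sharp exponent we use a scalar form of the system. Put $M=A_1A_0^{-1}$ and
$$Lf=\operatorname{curl}(M\nabla f).$$
The components $L_a$ are real second-order operators. Up to sign, their principal symbols $q_a$ are the components of $\xi\wedge M(x)\xi$.

Call $x$ **regular** if the polynomials $q_a(x,\cdot)$ and the Poisson brackets $\{q_a,q_b\}(x,\cdot)$ have no common zero in $\mathbb C^p\setminus\{0\}$. This is an open condition on the 3-jet of $(\varphi_0,\varphi_1)$ at $x$.

**Lemma A.3.** *Among jets with positive definite Hessians, the nonregular ones form a semialgebraic set of codimension at least $\binom{p-1}2$.*

*Proof.* The set is a projection of a semialgebraic set, hence semialgebraic. Regularity is invariant under linear changes of $x$. At the point in question we may therefore assume that $A_0=I$ and that $A_1$ is diagonal.

Let $\xi\ne0$ be a common zero. Then $M\xi=\lambda\xi$ for a real eigenvalue $\lambda$. Use the complex bilinear dot product, and fix $v$ with $v\cdot\xi=1$. For an eigenvector $w$ with eigenvalue $\lambda_w$ and $w\cdot\xi=0$, consider
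$$q_w(x,\eta)=(v\cdot\eta)\big(w\cdot(M(x)-\lambda)\eta\big)-(w\cdot\eta)\big(v\cdot(M(x)-\lambda)\eta\big).$$
This is a constant linear combination of the $q_a$. At the given point and at $\eta=\xi$,
$$\partial_\eta q_w=(\lambda_w-\lambda)w,\qquad \partial_xq_w[h]=(\varphi_1'''-\lambda_w\varphi_0''')(h,w,\xi).$$
For two such eigenvectors we obtain
$$\{q_w,q_{w'}\}=(\lambda_w-\lambda_{w'})\,(\varphi_1'''-\lambda\varphi_0''')(\xi,w,w').\tag{11}$$
All these expressions must vanish.

Let $n_0$ be the multiplicity of $\lambda$, and let $n_1,\dots,n_l$ be the other multiplicities. We count dimensions.

- Pairs of Hessians with these multiplicities have codimension $\sum_{i=0}^l\big(\binom{n_i+1}2-1\big)$.
- The complex line spanned by $\xi$ depends on $2(n_0-1)$ real parameters.
- Given this line, (11) imposes
$$N=(n_0-1)\sum_{i\ge1}n_i+\sum_{1\le i<j}n_in_j$$
independent complex linear conditions on $\varphi_1'''-\lambda\varphi_0'''$.

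To verify the last point, choose a complex eigenbasis that contains $\xi$ and a basis of $\xi^\perp$. The conditions then set distinct entries of a symmetric tensor to zero. They cut out a real subspace of codimension at least $N$, because the complexification of that subspace lies in the complex solution space.

Dimension is additive for semialgebraic families (Bochnak et al., 1998). The codimension of the nonregular jets is therefore at least
$$\sum_{i=0}^l\Big(\tbinom{n_i+1}2-1\Big)-2(n_0-1)+N\ \ge\ \tbinom{n_0-1}2+\sum_{i\ge1}\tbinom{n_i}2+N=\tbinom{p-1}2 .\qquad∎$$

**Lemma A.4.** *Let $p\ge3$. There is $a>0$, depending only on $p$ and $k_0$, such that a generic untreated state satisfies*
$$\int_\Omega\big(|\Theta(J_x)|^{-a}+\rho(x)^{-a}\big)\,dx<\infty.\tag{12}$$
*Its set $\Sigma$ of nonregular points in $\Omega$ is relatively closed and null, and is empty if $p\ge5$.*

*Proof.* Let $D$ be the dimension of the parameter space in (3). For fixed $x\in\Omega$, the map $\theta\mapsto J_x^\theta$ is affine. Multiplication by $\rho^2$ is triangular on jets, so the determinant is a constant multiple of $\rho(x)^{2D}$.

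The function $|\Theta|^{-a_0}$ is locally integrable for $a_0=1/(2\deg\Theta)$. Indeed, after a rotation, $\Theta$ is a multiple of a monic polynomial in one variable, and Hölder's inequality bounds the integral in that variable uniformly. Changing variables and then using Jensen's inequality gives, for $0<t<1$,
$$\int|\Theta(J_x^\theta)|^{-ta_0}\,d\theta\le C\rho(x)^{-2Dt}.$$
Choose $t$ with $2Dtk_0<1$, and put $a=ta_0$. The right side and $\rho^{-a}$ are then integrable on $\Omega$. Fubini's theorem gives (12) for almost every $\theta$.

The map $(x,\theta)\mapsto J_x^\theta$ is a submersion. A semialgebraic set is a finite union of smooth manifolds. By Lemma A.3, the nonregular pairs $(x,\theta)$ thus lie in finitely many submanifolds of codimension at least $\binom{p-1}2\ge1$. By Fubini's theorem, $\Sigma$ is null for almost every $\theta$.

If $p\ge5$, then $\binom{p-1}2>p$. These submanifolds then have dimension less than $D$, so their projections to the parameter space are null. Hence $\Sigma$ is empty for almost every $\theta$. ∎

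The last lemma is an instance of the commutator method of Hörmander (1967) and Kohn (1973). We write $\|\cdot\|_s$ for the $H^s(\mathbb R^p)$ norm.

**Lemma A.5.** *Let $K_1\subset\Omega$ be a compact set of regular points, and let $s\in\mathbb R$. For $g\in H^{s+2}$ supported in $K_1$,*
$$\|g\|_{s+3/2}\le C\Big(\sum_a\|L_ag\|_s+\|g\|_{s+1}\Big).$$

*Proof.* By mollification, after slightly enlarging $K_1$, we may take $g$ smooth. Cut off the coefficients of $L_a$ outside a neighborhood of $K_1$. Put $\Lambda=(1-\Delta)^{1/2}$ and $B_{ab}=[L_a,L_b]$.

The operator $B_{ab}$ has order three, and its principal symbol is a constant multiple of $\{q_a,q_b\}$. By regularity,
$$\sum_aL_a^*\Lambda^{2s-1}L_a+\sum_{a,b}B_{ab}^*\Lambda^{2s-3}B_{ab}$$
has a positive principal symbol of order $2s+3$ near $K_1$. Gårding's inequality gives
$$\|g\|_{s+3/2}^2\le C\Big(\sum_a\|L_ag\|^2_{s-1/2}+\sum_{a,b}\|B_{ab}g\|^2_{s-3/2}+\|g\|_{s+1}^2\Big).$$

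Let $R=\Lambda^{2s-3}B_{ab}$, which has order $2s$. Then
$$\|B_{ab}g\|^2_{s-3/2}=\langle L_bg,L_a^*Rg\rangle-\langle L_ag,L_b^*Rg\rangle.$$
The principal symbol of $L_a$ is real, so $L_a^*R-RL_a$ has order at most $2s+1$. Therefore
$$\|L_a^*Rg\|_{-s}\le C(\|L_ag\|_s+\|g\|_{s+1}),$$
and likewise for $b$. Cauchy–Schwarz completes the proof. ∎

## B Omitted Proofs

### B.1 Proof of Theorem 2.1

Take an untreated state satisfying (12), and write $\Theta(x)=\Theta(J_x)$. Let $G$ be either $G_0$ or $G_1$, and let $E>0$ be any upper bound on $\|e\|_{L^2}$. Since $\mathcal D$ is bounded, it suffices to treat small $E$.

*Step 1: $G^\circ$ is small against test functions.* Choose a smooth $\chi:\mathbb R\to[0,1]$ that vanishes on $[-1,1]$ and equals one outside $[-2,2]$. For $0<t\le1$, put $\chi_t=\chi(\Theta/t)\chi(\rho/t)$.

For a test function $\zeta$ on $\Omega$, the function $\chi_t\zeta/\Theta$ has $C^4$ norm at most $Ct^{-5}\|\zeta\|_{C^4}$. Test (7) against it, use Lemma A.1(2), and move four derivatives onto the test function. This gives
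$$|\langle G^\circ,\chi_t\zeta\rangle|\le CEt^{-5}\|\zeta\|_{C^4}.$$
By (12), the set where $\chi_t\ne1$ has measure at most $Ct^a$. Also, $G^\circ$ is bounded. Taking $t=E^{1/(5+a)}$ yields
$$|\langle G^\circ,\zeta\rangle|\le CE^\beta\|\zeta\|_{C^4},\qquad \beta=\frac a{5+a}.\tag{13}$$

*Step 2: $G$ is close to a shift and scaling.* Let $G^\varepsilon$ be a standard mollification of $G$. It is defined on the convex set $\Omega_\varepsilon$ of points at distance more than $\varepsilon$ from $\partial\Omega$. By (13),
$$\|(G^\varepsilon)^\circ\|_{C^1(\Omega_\varepsilon)}\le CE^\beta\varepsilon^{-p-5}.$$
By (6), the same bound holds for the gradient of $\operatorname{tr}(G^\varepsilon)'/p$. Let $\alpha$ be the value of this normalized trace at a fixed interior point. It is bounded, and it is nonnegative by Lemma A.1(3). Integrating along segments, we find $b$ such that $G^\varepsilon$ is within $CE^\beta\varepsilon^{-p-5}$ of $\alpha x+b$ on $\Omega_\varepsilon$.

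Every point of $\mathbb Y_0$ is within $C\varepsilon$ of $\Omega_\varepsilon$, and $G$ is Lipschitz. Taking $\varepsilon=E^{\beta/(p+6)}$ gives
$$\sup_{\mathbb Y_0}|G(x)-\alpha x-b|\le C\varepsilon.$$

*Step 3: the supports determine the shift and scale.* Since $G(\mathbb Y_0)=\mathbb Y_0$, the sets $\mathbb Y_0$ and $\alpha\mathbb Y_0+b$ are within Hausdorff distance $C\varepsilon$. Comparing diameters and using $\alpha\ge0$ gives $|\alpha-1|\le C\varepsilon$. Comparing support functions then gives $|b|\le C\varepsilon$.

Thus $\|G-\mathrm{Id}\|_\infty\le CE^{\beta/(p+6)}$. Let $E$ decrease to $\|e\|_{L^2}$ and apply Lemma A.1(1). The inequality follows with $\gamma=(p+6)/\beta$. The final assertion is immediate. ∎

### B.2 Proof of Theorem 3.1

Take an untreated state as in Lemma A.4. Put $E=\|e\|_{L^2}$ and $f=f_0$. By Lemma A.1,
$$G_0=A_0^{-1}\nabla f,\qquad Lf=-\operatorname{curl}(A_1e).$$
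Consider the functions
$$z=\alpha\,(x\cdot\nabla\varphi_0-\varphi_0)+b\cdot\nabla\varphi_0+c_0 .\tag{14}$$
They satisfy $A_0^{-1}\nabla z=\alpha x+b$ and $Lz=0$.

Call a distribution $g$, depending on the treated state, *small* on an open set $V$ if for every compact subset of $V$ there are $C$ and $N$ such that
$$|\langle g,\zeta\rangle|\le CE\|\zeta\|_{C^N}$$
for all test functions supported in that subset. Here $C$ and $N$ do not depend on the treated state. Smallness is a local property, and differential operators with smooth coefficients preserve it. In particular, $Lf$ and $\mathcal PG_0$ are small on $\Omega$.

We use two facts about a box $V=I_1\times\dots\times I_p$.

- **(S1)** Suppose that $\partial_1g$ is small on $V$, and that $g$ is small on $I_1'\times I_2\times\dots\times I_p$ for a nonempty open interval $I_1'\subset I_1$. Then $g$ is small on $V$. The same holds for the other coordinates.
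- **(S2)** If $\nabla g$ is small on $V$, then $g$ minus its average against a fixed test function is small on $V$.

For (S1), fix $\zeta_0\in C_c^\infty(I_1')$ with integral one, and decompose a test function as
$$\zeta=\partial_1\zeta_1+\zeta_0(x_1)\int\zeta\,dx_1 .$$
The function $\zeta_1$ has compact support in $V$, and its $C^N$ norm is controlled by that of $\zeta$. Repeating this decomposition in every coordinate gives (S2).

*Step 1: smallness on one box.* By (12), there is a box in $W$ on which $\Theta(J_x)\ne0$. On this box $G_0^\circ$ is small by (7), and $\nabla\operatorname{tr}G_0'$ is small by (6).

Apply (S2) successively to $\operatorname{tr}G_0'/p$, to $G_0-\alpha x$, and to $f-z$. This determines $\alpha$, $b$ and $c_0$ in (14) so that
$$g=f-z$$
is small on the box. These coefficients are bounded, since they are averages of bounded functions. Hence $g$ is bounded in $W^{m+1,\infty}(\Omega)$.

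*Step 2: propagation through $W$.* Fix $x_0\in W$. By regularity and the Nullstellensatz, there is $N\ge3$ such that every form of degree $N$ in $\xi$ is a combination of the $q_a(x_0,\cdot)$ and their brackets, with homogeneous polynomial coefficients. This is surjectivity of a finite-dimensional linear map depending smoothly on $x_0$. The map therefore has a smooth right inverse on a box $V\subset W$ around $x_0$.

Replace the symbols by the operators $L_a$ and $[L_a,L_b]$. Both $L_ag$ and $[L_a,L_b]g$ are small. It follows that, on $V$, each derivative of $g$ of order $N$ equals a smooth linear combination of lower derivatives plus a small distribution. Thus $\mathbf g=(\partial^\nu g)_{|\nu|<N}$ satisfies
$$\partial_i\mathbf g=\mathsf A_i\,\mathbf g+\text{small},\qquad i=1,\dots,p,$$
for smooth matrices $\mathsf A_i$.

Suppose that $g$ is small on a sub-box of $V$. Let $\Phi$ be a smooth invertible solution of $\partial_1\Phi=\mathsf A_1\Phi$. Then $\partial_1(\Phi^{-1}\mathbf g)$ is small, so (S1) extends the smallness of $\mathbf g$ across the first coordinate. Repeating in the other coordinates shows that $g$ is small on $V$.

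The set of points near which $g$ is small is therefore nonempty, open and closed in $W$. Since $W$ is connected, $g$ is small on $W$.

*Step 3: gaining derivatives.* Choose $\chi,\chi_0\in C_c^\infty(W)$ with $\chi=1$ near $K$ and $\chi_0=1$ near $\operatorname{supp}\chi$. By Step 2 and Sobolev embedding, $\|\chi_0g\|_{-N_0}\le CE$ for some integer $N_0\ge0$.

Let $\chi',\chi''\in C_c^\infty(W)$ with $\chi'=1$ near $\operatorname{supp}\chi''$. The commutator $[L_a,\chi'']$ has order one, and $\|\chi''L_ag\|_s\le CE$ for $s\le-1$. Lemma A.5 therefore gives
$$\|\chi''g\|_{s+3/2}\le C\big(E+\|\chi'g\|_{s+1}\big),\qquad s\le-1.$$
Apply this for $s=-N_0-1,\,-N_0-\tfrac12,\,\dots,\,-1$, with nested cutoffs between $\chi_0$ and $\chi$. We obtain
$$\|\chi g\|_{1/2}\le CE.$$

*Step 4: interpolation.* Since $\|\chi g\|_{m+1}\le C$,
$$\|\chi g\|_1\le\|\chi g\|_{1/2}^{2m/(2m+1)}\,\|\chi g\|_{m+1}^{1/(2m+1)}\le CE^{2m/(2m+1)}.$$
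We have $G_0-\alpha x-b=A_0^{-1}\nabla g$ and $G_1=G_0+e$, and $E$ is bounded. Hence
$$\max_d\|G_d-\alpha x-b\|_{L^2(K)}\le CE^{2m/(2m+1)}.\tag{15}$$
Together with Lemma A.1(1), this proves (4).

For (5), apply (15) to the union of $K$ and a closed ball in $W\setminus K$. On that ball $G_d=\mathrm{Id}$, so $|\alpha-1|+|b|\le CE^{2m/(2m+1)}$. The same bound then holds for $\|G_d-\mathrm{Id}\|_{L^2(\mathbb Y_0)}$. Lemma A.1(1) gives (5). ∎

### B.3 Proof of Theorem 3.2

For large $k$, place at least $ck^{p/2}$ disjoint balls $U_j$ of radius $k^{-1/2}$ in the interior of $K$. Denote their centers by $x_j$. Choose a real unit eigenvector $\xi_j$ of $M(x_j)$, with eigenvalue $\lambda_j$. These eigenvalues lie in a fixed compact subset of $(0,\infty)$, and
$$A_0(x_j)^{-1}\xi_j=\lambda_jA_1(x_j)^{-1}\xi_j.\tag{16}$$

Fix a nonzero smooth function $\chi$ supported in the open unit ball, and a small constant $\varepsilon>0$. Define
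$$w_j(x)=\varepsilon k^{-m-1}\chi\big(\sqrt k\,(x-x_j)\big)\sin\big(k\,\xi_j\cdot(x-x_j)\big),$$
$$v_0=\sum_jw_j,\qquad v_1=\sum_j\lambda_jw_j .$$
The supports are disjoint, so $\|v_d\|_{C^{m+1}}\le C\varepsilon$ uniformly in $k$.

*Admissibility.* Let $\varphi_d^*$ be the convex potential of $T_{0d}^{-1}$, and put
$$u_d=\varphi_d^*+v_d\circ T_{0d}^{-1}.$$
For small fixed $\varepsilon$, these functions are uniformly strongly convex and uniformly bounded in $C^{m+1}$. They agree with $\varphi_d^*$ near $\partial\mathbb Y_1$. Thus $\nabla u_d$ is a diffeomorphism of $\mathbb Y_1$ onto $\mathbb Y_0$.

The maps $T_{1d}=(\nabla u_d)^{-1}$ satisfy A2 with $\kappa$ independent of $k$. Moreover,
$$G_d=\mathrm{Id}+A_d^{-1}\nabla v_d ,$$
so $T_{1d}=T_{0d}$ outside $K$.

*Upper bounds.* On $U_j$,
$$\nabla w_j=\varepsilon k^{-m}\chi\big(\sqrt k\,(x-x_j)\big)\cos\big(k\,\xi_j\cdot(x-x_j)\big)\,\xi_j+O(k^{-m-1/2}).\tag{17}$$
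Hence $\mathcal D\le Ck^{-m}$ by Lemma A.1(1). By (16) and smoothness,
$$(\lambda_jA_1^{-1}-A_0^{-1})\xi_j=O(k^{-1/2})\quad\text{on }U_j .$$
It follows that
$$e=(\lambda_jA_1^{-1}-A_0^{-1})\nabla w_j=O(k^{-m-1/2})\quad\text{on }U_j,$$
and $e=0$ elsewhere. Lemma A.1(1) gives $\|T_{11}-\widehat T\|_\infty\le Ck^{-m-1/2}$.

*Lower bound.* Each ball contains of order $\sqrt k$ oscillations, and the balls have total volume bounded below. By (17),
$$\|k^m(G_d-\mathrm{Id})\|_{L^2(K)}\ge c .$$
On the other hand, $k^mv_d\to0$ uniformly, and $v_d$ is supported inside $K$. Integration by parts shows that the inner product of $k^mA_d^{-1}\nabla v_d$ with any fixed smooth vector field tends to zero. Its projection onto the finite-dimensional space of maps $\alpha x+b$ therefore tends to zero. Hence $\mathcal D_K\ge ck^{-m}$ for large $k$.

Finally, $\mathcal D_K\le C\max_d\|T_{1d}-T_{0d}\|_{L^2}\le C\mathcal D$. All three measures of discrepancy thus have order $k^{-m}$, while $\mathcal E\le Ck^{-m-1/2}$. This rules out every exponent below $1+1/(2m)$. ∎
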